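# Early or Never: Critical Stopping Times in Sequential Multi-class Diagnosis

Claude

*Autonomous unpublished manuscript*

**Abstract.** With three or more classes, an optimal sequential diagnosis policy can truncate itself: in some period it stops whatever the data are. Wang (2022) identified this critical stopping time and proved that it exists when an observation costs more than a certain fraction, at least one half, of a misdiagnosis. We ask what becomes of it as observations get cheaper, and what lies behind it. For exponential tilting models with continuous observations and zero-one costs, it never recedes to infinity. It stays below an explicit bound and then disappears. We express the exact delay cost above which waiting is eventually ruled out through the Delaunay complex of the classes. In intrinsic dimension one, with at least three classes, truncation always persists below this cost, and the waiting region closes and later reopens. For normal classes with a common variance and a uniform prior, the largest finite critical stopping time at delay cost $c$, over any number of classes and any means, is asymptotic to $\frac{2}{3\sqrt\pi}c^{-1}\sqrt{\ln(1/c)}$. For means on a grid of mesh $\delta$, truncation survives down to costs of order $\delta^{3/2}$, and we find the closing and reopening times.

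## 1. Introduction

A sequential policy saves observations on average, but it rarely limits how many it may take. Wald's test between two normal classes can run for any length of time. Wang (2022) observed that additional classes can change this. The beliefs reachable in a given period form a thin subset of the simplex, and this subset may lie entirely in the stopping regions. We call such a period a *wall*. The first wall is Wang's *critical stopping time*. Walls matter in at least two settings:

- **Committing resources.** A clinic that reserves follow-up visits needs to know whether the optimal policy has a largest sample size, and how far ahead it must look to find out.
- **Late decisions.** A protocol may prescribe a minimum number of measurements, or sensor records may be reviewed late. The decision maker then starts behind the wall and needs to know whether stopping is still right.

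The classical truncated tests suggest that a wall is a deadline. Every later period should also be a wall, and the deadline should move out to infinity as the delay cost falls. Both expectations turn out to be wrong.

### Relevant Literature

Truncation has mostly been studied for two terminal decisions. It arises when an intermediate hypothesis carries no penalty (Kiefer and Weiss 1957), and in the setting of Schwarz (1962) the largest sample size grows like $\ln(1/c)$. Ray (1965) bounded the sample size by the time after which one more observation never pays, an idea we also use. Berk et al. (1981) and Cohen and Samuel-Cahn (1982) gave conditions for bounded Bayes tests of composite hypotheses.

For many classes, optimal policies are characterized by dynamic programming (Arrow et al. 1949, Novikov 2009). The closest result on their truncation is Theorem 3 of Wang (2022). Under a uniform prior, it gives a finite critical stopping time when $c>1-1/n_s$, where $n_s\ge2$ is the largest number of classes whose likelihoods can coincide. We know of no converse, and of no study of how walls disappear.

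Zhitlukhin and Shiryaev (2011) reduced the testing of three Brownian drifts to a stopping problem for local times and described its boundaries at large times. Our analysis of normal classes uses a discrete counterpart of their decomposition, for any number of classes. The widening thresholds we obtain contrast with the shrinking ones that arise in testing the sign of a drift (Ekström and Vaicenavicius 2015).

We also borrow two geometric ideas. The sets of classes that can tie form a Bregman–Delaunay complex (Boissonnat et al. 2010). The collapse of the reachable beliefs onto this complex is a toric degeneration (Postinghel et al. 2015).

### Scope and Contributions

We work with zero-one costs. For general exponential tilting models and arbitrary priors, we show that the critical stopping time comes early or never (Theorem 1). We then replace Wang's sufficient condition by the exact threshold for permanent walls, and show when temporary walls occur below it (Theorem 2).

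For normal classes, the bounds do not depend on the number of classes or on their means. After an explicit time, the optimal thresholds widen monotonically to those of pairwise Wald tests (Theorem 3). We find the latest possible critical stopping time, with its sharp constant (Theorem 4). Finally, we show that temporary walls can be very long and can occur far below the threshold for permanent ones (Theorem 5). All proofs are in the appendix.

## 2. The Diagnosis Model

We use the infinite-horizon model of Wang (2022). The hidden class lies in $\mathcal N=\{0,\dots,N\}$, $N\ge1$, and has a prior $\boldsymbol\theta$ with positive entries. Given class $i$, the observations $Y_1,Y_2,\dots$ are independent with density $f_i$. Each observation costs $c>0$, and a wrong diagnosis costs $1$.

After rank decomposition, the exponential tilting model reads
$$f_i(y)=f_0(y)e^{\ell_i(z(y))},\qquad \ell_i(x)=\beta_{i0}+b_i^{\mathsf T}x .$$
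Here $z(y)\in\mathbb R^r$ is the projected observation, $\ell_0=0$, and $b_1,\dots,b_N$ span $\mathbb R^r$. The number $r$ is the intrinsic dimension. The diagnostic statistic $x_t=t^{-1}\sum_{m\le t}z(Y_m)$ ranges over a set $\Omega_t$ and determines the belief $\Pi=(\pi_i)$ through
$$\pi_i\propto\theta_ie^{t\ell_i(x_t)}.$$
Let $\mathcal F_t$ be the set of these beliefs, with $\mathcal F_0=\{\boldsymbol\theta\}$.

We call $\Pi$ a *waiting belief* if continuing is strictly better than stopping. It is optimal to stop at the first belief that is not a waiting belief and to name a most likely class (Arrow et al. 1949).

Write $\pi_{\max}=\max_i\pi_i$. One more observation raises the probability of a correct diagnosis by
$$G(\Pi)=\int\max_i\pi_if_i(y)\,dy-\pi_{\max}.$$
Let $\Pi_0=\Pi,\Pi_1,\dots$ be the successive beliefs. In the manner of a Gittins index, define the break-even costs
$$\gamma(\Pi)=\sup_{\tau}\frac{\mathbb E\sum_{m=0}^{\tau-1}G(\Pi_m)}{\mathbb E\tau},\qquad M_t=\sup_{\Pi\in\mathcal F_t}\gamma(\Pi),$$
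where $\tau\ge1$ ranges over stopping times with finite mean. The numerator is the accuracy gained by observing until $\tau$. Hence $\Pi$ is a waiting belief exactly when $c<\gamma(\Pi)$.

**Definition 1.** Period $t$ is a *wall* if $\mathcal F_t$ contains no waiting belief, that is, if $c\ge M_t$. The *critical stopping time* $t_c$ is the first wall, with $t_c=\infty$ if there is none.

Waiting beliefs form an open set. So when $z(Y)$ has full support, $t_c$ is exactly the largest sample size that the optimal policy can use.

## 3. Walls under Exponential Tilting

### 3.1. Ties

Write $\ell_{\max}=\max_i\ell_i$. Our standing assumption has three parts.

**Assumption 1.**

1. The densities are distinct and their pairwise Kullback–Leibler divergences are finite.
2. For all $t\ge2$, $\Omega_t$ equals a fixed convex set $\Omega$.
3. Call a nonempty $S\subseteq\mathcal N$ a *tie* if some interior point $x$ of $\Omega$ has $\ell_i(x)=\ell_{\max}(x)$ for all $i\in S$. Then
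$$\Delta\triangleq\min_{S\text{ not a tie}}\ \inf_{x\in\Omega}\Big[\ell_{\max}(x)-\min_{i\in S}\ell_i(x)\Big]>0,$$
where an empty minimum is $\infty$.

The third part only excludes sets of classes that tie on the boundary of $\Omega$, or at infinity, and nowhere else. It is automatic when $\Omega=\mathbb R^r$, because a nonnegative convex piecewise linear function attains its infimum. This covers multivariate normal classes with a common covariance. For these, $S$ is a tie when its means lie on a Mahalanobis sphere with no mean inside. The second and third parts also hold whenever $r=1$ and $z$ ranges over an interval (Appendix C).

### 3.2. Early or Never

Let $D_{kj}=\mathbb E_k[\ln(f_k/f_j)]^+$, $D=\max_{k,j}D_{kj}$, and $\kappa=\ln(\max_i\theta_i/\min_i\theta_i)$. Let $I$ and $v$ be the smallest Kullback–Leibler divergence and the smallest total variation distance between two classes.

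**Theorem 1.** *Suppose Assumption 1 holds.*

1. *If $t\ge\max\{2,(D/c+\kappa)/\Delta\}$ is not a wall, then no later period is a wall.*
2. *For every $c>0$, either $t_c=\infty$ or*
$$t_c\le t^*\triangleq\max\Big\{2,\ \frac\kappa I,\ 1+\frac{(N+1)D/v+\kappa}{\Delta}\Big\}.$$

The bound $t^*$ does not involve $c$. Thus $t_c$ is finite if and only if $c\ge c_{\min}\triangleq\min_{t\le t^*}M_t$. As $c$ falls through $c_{\min}$, the critical stopping time jumps from a finite value to infinity.

The reason is that a very unlikely class discourages waiting. If it happens to be the true class, the decision maker pays for more observations and usually still names another class. Late in the process, all classes outside some tie are of this kind. An observation that is neutral within the tie can only make them less likely, and so it preserves the incentive to wait.

### 3.3. Behind the Wall

The classes are in *general position* if $\{b_i:i\in S\}$ is affinely independent for every tie $S$. Ties then have at most $r+1$ members. Define
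$$c^*=\max_{S\text{ a tie}}\frac1{|S|}\Big(\int\max_{i\in S}f_i(y)\,dy-1\Big),$$
and call a tie *optimal* if it attains the maximum. The *clearance* of a tie $S$, for any fixed $j\in S$, is
$$\Lambda(S)=\sup\Big\{\min_{k\notin S}\,[\ell_j(x)-\ell_k(x)]:\ x\in\Omega,\ \ell_i(x)=\ell_j(x)\text{ for all }i\in S\Big\}.$$
Let $\Lambda$ be the largest clearance of an optimal tie.

**Theorem 2.** *Suppose Assumption 1 holds and the classes are in general position. Then $\Lambda>0$, and for every prior:*

1. *$M_t\to c^*$, and $M_t\le c^*$ for all large $t$. Hence all large $t$ are walls if $c\ge c^*$, and there are only finitely many walls if $c<c^*$.*
2. *If $\Lambda<\infty$, then $c^*-M_t=e^{-(\Lambda+o(1))t}$. Hence walls exist for all $c$ in an interval below $c^*$. As $c\uparrow c^*$, the last wall is asymptotic to $\Lambda^{-1}\ln\frac1{c^*-c}$.*
3. *If $\Lambda=\infty$ and $\Omega=\mathbb R^r$, then $M_t\ge c^*$ for all $t\ge2$.*

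A tie has at most $n_s$ members and $\int\max_{i\in S}f_i\le|S|$. So $c^*\le1-1/n_s$, and part 1 recovers Wang's condition in these models. The gap is large when observations are noisy: $c^*$ is then close to zero, while $1-1/n_s\ge1/2$.

**Corollary 1.** *Suppose Assumption 1 holds, $r=1$, and $N\ge2$. Order the classes by $b_i$. Then $c^*$ is half the largest total variation distance between adjacent classes. For all $c$ slightly below $c^*$, the waiting region is empty in some period $t\ge1$ and nonempty in all sufficiently late periods.*

**Example 1.** Take unit-variance normal classes with means $-1,0,1$ and a uniform prior. Wang's condition requires $c>0.5$, whereas $c^*=\Phi(1/2)-1/2\approx0.191$. Also $G(\boldsymbol\theta)=4c^*/3$. So for $c$ slightly below $c^*$, the optimal policy starts sampling and is then cut off by a wall. A decision maker who arrives late enough should nevertheless sometimes keep sampling.

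## 4. Normal Classes

In this section $f_i=N(\mu_i,1)$ with $\mu_0<\dots<\mu_N$, and the prior is uniform. Let $s$ be the sum of the first $t$ observations and $x=s/t$. *Gap* $i$ is the interval $(\mu_i,\mu_{i+1})$, with length $\delta_i$ and midpoint $m_i$. Then
$$\ln(\pi_{i+1}/\pi_i)=\delta_i(s-tm_i).\tag{1}$$

### 4.1. Widening Thresholds

The bound in Theorem 1 deteriorates when classes are numerous or close together. For normal classes it can be replaced by one that depends on $c$ alone.

Let $W_{it}$ be the set of log-odds (1) at which it is optimal to wait in period $t$ with $x$ in gap $i$. Let $W_i$ be Wald's continuation interval for the two-class problem $\{i,i+1\}$ with the same costs.

**Theorem 3.** *Let $c<1$ and $t_0(c)=(8+\sqrt{2\ln(1/c)})/c$. For $t\ge t_0(c)$, waiting is optimal only when $x$ lies in the middle half of a gap. Moreover,*
$$W_{it}\subseteq W_{i,t+1}\qquad\text{and}\qquad\bigcup_{t\ge t_0(c)}W_{it}=W_i .$$

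At a fixed delay cost, the optimal policy therefore approaches a family of parallel two-class tests, like those combined by Sobel and Wald (1949). It approaches them from the inside.

### 4.2. The Latest Critical Stopping Time

Let $T(c)$ be the supremum of the finite values of $t_c$ over all $N$ and all means.

**Theorem 4.** *For $c<1/3$,*
$$\Big\lfloor\frac{\Phi^{-1}(1-c)}{\Phi^{-1}((1+3c)/2)}\Big\rfloor\le T(c)\le t_0(c)+1,$$
*and the upper bound holds for all $c<1$. As $c\to0$,*
$$T(c)\sim\frac{2}{3\sqrt\pi}\,\frac{\sqrt{\ln(1/c)}}{c}.$$

The lower bound uses three classes, two of them almost identical. To first order, no larger collection of classes can postpone the first wall further.

**Example 2.** In dimension two, the finite values of $t_c$ need not be bounded at a fixed $c$. Take $c=0.7$, identity covariance, a uniform prior, and the four means $(\pm2,\pm2)$. Move one mean radially outward by $\eta>0$. Ties now have at most three members, so $c^*\le2/3$ and $t_c<\infty$ by Theorem 2. For each fixed $t$, however, the gain $G$ at $x=0$ tends to $\Phi(2)^2-1/4>0.7$ as $\eta\to0$. Hence $t_c\to\infty$.

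### 4.3. Finely Graded Classes

Theorem 2 gives temporary walls just below $c^*$. When the classes are fine grades of severity, they occur over a much wider range of costs.

**Theorem 5.** *Let $\mu_i=i\delta$, where $\delta\le1$ and $N\ge1/\delta$.*

1. *There is an absolute constant $a>0$ such that no wall exists if $c\le a\delta^{3/2}$.*
2. *Suppose $\delta\to0$, $c/\delta\to0$, and $c/\delta^{3/2}\to\infty$. Put*
$$t_-=\frac{\delta^2}{2\pi c^2},\qquad t_+=\frac{\pi^2c^2}{\delta^4}.$$
*For each $\varepsilon\in(0,1)$ and all small $\delta$, every period in $[(1+\varepsilon)t_-,(1-\varepsilon)t_+]$ is a wall, and no period outside $[(1-\varepsilon)t_-,(1+\varepsilon)t_+]$ is a wall.*

Thus $c_{\min}$ has exact order $\delta^{3/2}$, while $c^*\sim\delta/\sqrt{8\pi}$. The ratio $t_+/t_-$ tends to infinity.

Two effects produce these times. Early observations pay because they narrow the posterior, and this benefit falls like $\delta/\sqrt t$. Late observations pay because they break a tie between two leading classes, and this benefit grows like $\delta^2\sqrt t$. In between, neither covers the delay cost.

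## 5. Summary and Discussion

In the models studied here, a critical stopping time is decided in the first $t^*$ periods, and it need not be a deadline. Whether waiting is ruled out for good is a separate matter, settled by $c^*$. An analysis of large sample sizes alone can therefore miss the truncation of the optimal policy.

Some conclusions extend at once. A wall remains a wall under any finite horizon. The waiting beliefs used for Theorems 2 and 5 are certified by one observation, so they remain waiting beliefs in every period before the horizon. The upper bounds on $M_t$ in Theorem 2 use only $\Omega_t\subseteq\Omega$, so they also cover binomial and Poisson classes.

We have no closed form for $c_{\min}$ in general. We have not proved Theorem 1 for lattice observations, where a neutral observation may be unavailable. Some restriction on the costs is necessary, since the walls of Schwarz (1962) do recede to infinity. It would be interesting to know exactly which cost matrices produce each behavior.

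# Appendix

## A. Preliminary Lemma

A *plan* from $\Pi$ is a stopping time $\tau\ge1$ with finite mean, together with a diagnosis $d$ that names a most likely class at time $\tau$. Put
$$w_i=\mathbb P_i(d=i)-c\,\mathbb E_i\tau .$$
Then $\Pi$ is a waiting belief exactly when $\sum_i\pi_iw_i>\pi_{\max}$ for some plan, and in that case the optimal policy is such a plan. The strict inequality survives truncating $\tau$ at a large time and then perturbing $\Pi$. So waiting beliefs form an open set.

Suppose the optimal policy has mean remaining time at most $R$ from every belief it can visit. Then
$$\mathbb E\sum_{m<\tau}m=\mathbb E\sum_{m<\tau}(\tau-1-m)\le R\,\mathbb E\tau.\tag{2}$$
The value $R=1/c$ always works, because stopping costs at most $1$.

**Lemma 1.** *Let $\Pi$ have positive entries.*

*(a) If $j\ne k$ and $\ln(\pi_j/\pi_k)\ge D_{kj}/c$, then $w_k\le0$ for every plan.*

*(b) Let $\Pi$ be a waiting belief and let $S$ contain a most likely class. Suppose the optimal plan has $w_k\le0$ for all $k\notin S$. If $\rho_i=1$ on $S$ and $\rho_i\in[0,1]$ elsewhere, then the belief proportional to $(\rho_i\pi_i)$ is a waiting belief.*

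*Proof.* (a) On $\{d=k\}$ we have $\sum_{m=1}^\tau[\ln(f_k/f_j)(Y_m)]^+\ge\ln(\pi_j/\pi_k)$. Markov's inequality and Wald's identity give $\ln(\pi_j/\pi_k)\,\mathbb P_k(d=k)\le D_{kj}\mathbb E_k\tau$.

(b) Use the same $(\tau,d)$, as functions of the future observations. Then
$$\sum_i\rho_i\pi_iw_i\ge\sum_i\pi_iw_i>\pi_{\max}=\max_i\rho_i\pi_i.\qquad\square$$

## B. Proof of Theorem 1

*Part 1.* Suppose waiting is optimal at $x$ in period $t$. Let $S=\{i:\ell_i(x)>\ell_{\max}(x)-\Delta\}$. By the definition of $\Delta$, the set $S$ is a tie. Let $\bar x\in\Omega$ be a point at which it ties.

Let $j$ maximize $\ell_j(x)$. Every $k\notin S$ satisfies $\ln(\pi_j/\pi_k)\ge t\Delta-\kappa\ge D/c$. So $k$ is not a most likely class, and $w_k\le0$ by Lemma 1(a).

The point $(tx+\bar x)/(t+1)$ belongs to $\Omega=\Omega_{t+1}$. Its belief in period $t+1$ is proportional to $(\rho_i\pi_i)$, where $\rho_i=e^{\ell_i(\bar x)-\ell_{\max}(\bar x)}$. By Lemma 1(b), period $t+1$ is not a wall. Induction completes the proof.

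*Part 2.* Suppose $\max\{2,\kappa/I\}<t_c<\infty$. The mean $\mathbb E_iz(Y)$ exists because the divergences are finite, and it lies in the convex set $\Omega$. At this point $\ell_i-\ell_j\ge I$ for all $j\ne i$. So $i$ is the unique most likely class there in period $t_c$.

On the segment from $\mathbb E_0z(Y)$ to $\mathbb E_1z(Y)$, there is therefore a point where two classes $i\ne j$ are both most likely. At that point,
$$G\ge\pi_{\max}\Big(\int\max(f_i,f_j)-1\Big)\ge\frac v{N+1}.$$
As $t_c$ is a wall, $c\ge v/(N+1)$. As $t_c-1\ge2$ is not a wall, part 1 gives $t_c-1<(D/c+\kappa)/\Delta$. Hence $t_c\le t^*$. $\square$

## C. Proofs of Theorem 2 and Corollary 1

The segment used in Appendix B also contains a point where two of the $\ell_i$ share the maximum. So some tie has two members, and $c^*>0$. Extend the continuous function $G$ to nonnegative vectors by homogeneity.

*Step 1: vectors supported on a tie.* Write such a vector as $\varphi=\sum_m\lambda_m\mathbf 1_{S_m}$, with $\lambda_m>0$ and nested level sets $S_m$. Each $S_m$ is a tie, and $\max_i\varphi_i=\sum_m\lambda_m$. Therefore
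$$G(\varphi)\le\sum_m\lambda_m\Big(\int\max_{i\in S_m}f_i-1\Big)\le c^*\sum_i\varphi_i.\tag{3}$$
Equality forces every $S_m$ to be optimal, including the support of $\varphi$.

*Step 2: lower bound.* Let $S$ be an optimal tie and $\bar x$ an interior point at which it ties. The vectors $b_i$ of all classes that attain $\ell_{\max}(\bar x)$ are affinely independent. A small move from $\bar x$ therefore leaves exactly $S$ on top. Hence $\Lambda(S)>0$.

Fix $0<\lambda<\Lambda(S)$. Choose $x\in\Omega$ at which the $\ell_i$, $i\in S$, are equal and exceed all others by more than $\lambda$. Moving slightly toward $\bar x$, we may assume that $x$ is interior.

By affine independence, there is a vector $u$ for which $\theta_ie^{b_i^{\mathsf T}u}$ is constant on $S$. For large $t$, the point $x+u/t$ lies in $\Omega$. Its belief is proportional to a vector that equals $1$ on $S$ and is $O(e^{-\lambda t})$ elsewhere. Thus
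$$M_t\ge\frac{\int\max_{i\in S}f_i-1}{|S|+O(e^{-\lambda t})}=c^*-O(e^{-\lambda t}).\tag{4}$$
The implied constant depends on $u$ but not on $\lambda$. If $\Omega=\mathbb R^r$ and $\Lambda(S)=\infty$, we may fix $t\ge2$ and let $\lambda\to\infty$. This proves part 3.

*Step 3: upper bound on $G$.* We claim that for some $a>0$ and all large $t$,
$$G\le c^*-ae^{-\Lambda t}\quad\text{on }\mathcal F_t,\tag{5}$$
where $e^{-\infty}=0$. If not, there are $t_n\to\infty$ and beliefs $\Pi^n\in\mathcal F_{t_n}$, with statistics $x_n$, such that $G(\Pi^n)>c^*-e^{-\Lambda t_n}/n$. Pass to a subsequence converging to a belief with support $S$.

For $i\in S$, the quantity $t_n[\ell_{\max}(x_n)-\ell_i(x_n)]$ is bounded. Since $\Delta>0$, the set $S$ is a tie. The limit belief has $G\ge c^*$, so $S$ is optimal by Step 1.

Fix $j\in S$ and let $\epsilon_n$ be the mass of $\Pi^n$ outside $S$. For large $n$ the most likely classes lie in $S$. The classes outside $S$ then add to $G$ at most
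$$\sum_{k\notin S}\int(\pi^n_kf_k-\pi^n_jf_j)^+\le\sum_{k\notin S}\pi_k^n\,\mathbb P_k\Big(\frac{f_k}{f_j}>\frac{\pi_j^n}{\pi_k^n}\Big)=o(\epsilon_n).$$
With (3), this gives $G(\Pi^n)\le c^*-c^*\epsilon_n/2$ for large $n$. If $\Lambda=\infty$, this is already a contradiction.

Suppose $\Lambda<\infty$, and let $\bar x$ be an interior point at which $S$ ties. By affine independence, there are bounded vectors $u_n$ with
$$(b_i-b_j)^{\mathsf T}u_n=-t_n(\ell_i-\ell_j)(x_n),\qquad i\in S.$$
Choose a constant $A>0$ such that $\bar x+u_n/A\in\Omega$ for all $n$. The point $(t_nx_n+A\bar x+u_n)/(t_n+A)$ lies in $\Omega$, and the $\ell_i$, $i\in S$, are equal there.

By the definition of clearance, some $k\notin S$ has $\ell_j-\ell_k\le\Lambda$ at that point. Hence $t_n(\ell_j-\ell_k)(x_n)\le\Lambda t_n+O(1)$. So $\epsilon_n$ is at least a constant multiple of $e^{-\Lambda t_n}$, again a contradiction. This proves (5).

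*Step 4: upper bound on $M_t$.* Let $t$ be large and $c^*/2\le c<M_t$. The optimal plan from a waiting belief in $\mathcal F_t$ satisfies
$$c\,\mathbb E\tau<\mathbb E\sum_{m<\tau}G(\Pi_m)\le c^*\mathbb E\tau-ae^{-\Lambda t}$$
and $\mathbb E\tau\le2/c^*$. Hence $M_t\le c^*-(ac^*/2)e^{-\Lambda t}$. Together with (4), this proves parts 1 and 2. $\square$

*Proof of Corollary 1.* The function $\psi(b)=\ln\int e^{bz(y)}f_0(y)\,dy$ is strictly convex, and $\ell_i(x)=b_ix-\psi(b_i)$. Order the classes by $b_i$. Then $\ell_{i+1}(x)-\ell_i(x)=(b_{i+1}-b_i)(x-\xi_i)$, where the chord slopes $\xi_i$ of $\psi$ increase strictly. Each $\xi_i$ is the mean of a nondegenerate tilted law, so it is interior to $\Omega$.

The ties are therefore the singletons and the adjacent pairs. For any other $S$, the function $\ell_{\max}-\min_{i\in S}\ell_i$ is positive and piecewise linear on $\mathbb R$, so it has a positive minimum. Thus $\Delta>0$ and general position both hold automatically.

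An adjacent pair ties at one point only, so its clearance is finite when $N\ge2$. Finally, $\int\max(f_i,f_j)-1$ is the total variation distance. Now apply Theorem 2. $\square$

## D. Two Lemmas for Normal Classes

Let $Z$ be standard normal, with density $\phi$ and tail $\bar\Phi$. Put
$$\Psi(a)=\mathbb E(Z-a)^+=\phi(a)-a\bar\Phi(a),\qquad \mathrm{tv}(\delta)=2\Phi(\delta/2)-1.$$
The function $\Psi$ is convex and decreasing, with $\Psi(0)=1/\sqrt{2\pi}$ and $\int_0^\infty\Psi=1/4$.

By (1), every reachable belief is unimodal in $i$. Hence $1-\pi_{\max}=\sum_i\min(\pi_i,\pi_{i+1})$, and
$$G=\sum_ig_i,\qquad g_i=\min(\pi_i,\pi_{i+1})-\int\min(\pi_if_i,\pi_{i+1}f_{i+1}).$$
Clearly $g_i\le\mathrm{tv}(\delta_i)\min(\pi_i,\pi_{i+1})$, with equality when $\pi_i=\pi_{i+1}$.

**Lemma 2.** *We have*
$$e^{-\delta_i^2/8}\le\frac{g_i}{\sqrt{\pi_i\pi_{i+1}}\ \delta_i\Psi(|s-tm_i|)}\le1.$$
*For $t\ge1$, summing over the gaps that do not contain $x$ gives*
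$$\sum_i\delta_i\Psi(|s-tm_i|)\le\int_{\mu_0}^{\mu_N}\Psi(t|x-y|)\,dy\le\frac1{2t}.$$

*Proof.* Put $\delta=\delta_i$ and $a=|s-tm_i|$. By (1), $g_i/\sqrt{\pi_i\pi_{i+1}}$ equals
$$e^{-\delta^2/8}\,\mathbb E\big[2\sinh\tfrac{\delta(Z-a)}2;\,Z>a\big]=e^{-\delta a/2}\bar\Phi(a-\tfrac\delta2)-e^{\delta a/2}\bar\Phi(a+\tfrac\delta2).$$
The lower bound follows from $\sinh u\ge u$. The expression vanishes at $\delta=0$, and its derivative in $\delta$ is
$$e^{-\delta^2/8}\Big(\phi(a)-a\,\mathbb E\big[\cosh\tfrac{\delta(Z-a)}2;\,Z>a\big]\Big)\le\Psi(a).$$
This gives the upper bound. The last claim is Jensen's inequality on each gap, since $y\mapsto\Psi(t|x-y|)$ is convex on a gap that does not contain $x$. $\square$

For a plan starting at $(t,s)$, let $\Gamma_i=\mathbb E\sum_{m<\tau}g_i(\Pi_m)$. At a waiting belief, the optimal plan has $\sum_i\Gamma_i>c\,\mathbb E\tau$.

**Lemma 3.** *(a) $\Gamma_i\le\frac12\pi_i\delta_i\sqrt{\mathbb E_i\tau}$.*

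*(b) Let $c'>0$. If $|s-tm_i|\ge\delta_i/c'$ for all $i$ in a set $\mathcal W$ of gaps, then $\sum_{i\in\mathcal W}\Gamma_i\le c'\,\mathbb E\tau$.*

*Proof.* Let $j$ be the less likely and $j'$ the more likely of $i$ and $i+1$. The sum defining $\Gamma_i$ telescopes to the decrease in the two-class Bayes error. So $\Gamma_i=\pi_jp-\pi_{j'}q\le\pi_j(p-q)$, where $p$ and $q$ are the probabilities, under $j$ and $j'$, that $j$ leads $j'$ at time $\tau$.

By Wald's identity, the divergence of the stopped data under either class $k$ of the pair from that under the other is $\delta_i^2\mathbb E_k\tau/2$. Pinsker's inequality gives (a).

For (b), we may assume $\Gamma_i>0$. Then $u=\ln(p/q)>\delta_i|s-tm_i|\ge\delta_i^2/c'$. Data processing and $\tanh(u/2)\le u/2$ give
$$\tfrac12\delta_i^2\,\mathbb E_j\tau\ge p\ln\tfrac pq-p+q=p(u-1+e^{-u})\ge\tfrac u2(p-q).$$
Hence $\Gamma_i\le c'\pi_j\mathbb E_j\tau$. The class $j$ is the endpoint of gap $i$ farther from $x$, so different gaps in $\mathcal W$ give different classes $j$. Summing proves (b). $\square$

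## E. Proof of Theorem 3

Put $L=\ln(1/c)$ and let $t\ge8/c$.

*Step 1: where waiting can be optimal.* Call gap $i$ *wide* if $\delta_i>2c$, and *narrow* otherwise. Apply Lemma 2 with $\sqrt{\pi_i\pi_{i+1}}\le1/2$. In every period from $t$ on, the narrow gaps contribute at most $1/(4t)+c/\sqrt{2\pi}<c/2$ to $G$. By Lemma 3(b) with $c'=c/2$, every waiting point lies in the *band*
$$|s-tm_i|<2\delta_i/c$$
of some wide gap $i$. This places $x$ in the middle half of that gap.

*Step 2: the other classes discourage waiting.* Take a waiting point in band $i$. Write $\delta=\delta_i$ and $\delta'=\min(\delta_{i-1},\delta_{i+1})$, where a missing gap has infinite length. We show that if
$$t\Big(\frac\delta2+\frac{\delta'}4\Big)-\frac{2\delta}c\ge1+\sqrt{2L},\tag{6}$$
then the optimal plan has $w_k\le0$ for all $k\notin\{i,i+1\}$.

Let $j\in\{i,i+1\}$ be the class nearer to $k$, and put $e=|\mu_k-\mu_j|$. If $e\ge1$, then $\ln(\pi_j/\pi_k)\ge te^2/2$ and $D_{kj}=\mathbb E(eZ+e^2/2)^+\le e^2$. So Lemma 1(a) applies.

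Suppose $e<1$. On $\{d=k\}$, the path leaves band $i$ no later than it stops. At its first exit, it either stops with $k$ most likely or waits in another band. In both cases the sample mean is then at distance at least $\delta/2+\delta'/4$ from $m_i$. The observation $Y$ that caused the exit therefore satisfies
$$|Y-m_i|>(t+1)\Big(\frac\delta2+\frac{\delta'}4\Big)-\frac{2\delta}c.$$
Since $|\mu_k-m_i|<\delta/2+1$, condition (6) gives $|Y-\mu_k|>\sqrt{2L}$. Under class $k$, each observation has this property with probability at most $\exp(-L)=c$. Wald's identity now gives $\mathbb P_k(d=k)\le c\,\mathbb E_k\tau$.

*Step 3: conclusion.* Suppose (6) holds. The observation $m_i$ leaves the log-odds (1) unchanged and lowers the relative weight of all other classes. By Lemma 1(b), waiting is optimal at $(t+1,s+m_i)$. Taking $\rho=0$ outside the pair shows that the log-odds also lie in $W_i$.

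For $t\ge t_0(c)$, every wide gap satisfies (6), because $\delta(t/2-2/c)>ct-4$. Hence $W_{it}\subseteq W_{i,t+1}\subseteq W_i$.

Conversely, fix log-odds in $W_i$ and let $t\to\infty$. Then $x\to m_i$, and the belief converges to a two-class waiting belief. By openness, waiting is optimal for all large $t$. $\square$

## F. Proof of Theorem 4

Theorem 3 gives $T(c)\le t_0(c)+1$.

*Sharp upper bound.* Fix $\varepsilon\in(0,1/2)$ and let $c$ be small. All estimates below are uniform in $N$ and the means. Suppose $t_c<\infty$ and
$$t\triangleq t_c-1\ge(1+\varepsilon)\frac2{3\sqrt\pi}\frac{\sqrt L}c.$$
Then $8/c\le t<t_0(c)$. Period $t$ has a waiting point, in some band $i$. Since $t+1$ is a wall, (6) fails. Therefore
$$\frac{\delta}{3\sqrt{2\pi}}\le\frac{1+o(1)}{1+\varepsilon}\,c\qquad\text{and}\qquad\delta'=O(c).$$

Whenever the sample mean lies in gap $i$, three classes have means within $O(c)$ of it. In period $u$, their odds against each other are at most $\exp(O(c^2u))$. So $\sqrt{\pi_i\pi_{i+1}}\le1/3+O(c^2u)$.

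By Lemma 2, gap $i$ and the narrow gaps together contribute to $G$, in any period $u\ge t$, at most
$$\frac1{4t}+\max\Big\{\frac c{\sqrt{2\pi}},\frac\delta{3\sqrt{2\pi}}\Big\}+O(c^3u).$$
Sum this along the optimal plan and apply (2) with $R=1/c$. Both $1/t$ and $c^3(t+1/c)$ are $o(c)$. So the total gain of these gaps is at most $(1-\varepsilon/2)c\,\mathbb E\tau$.

The remaining gaps must then gain more than $(\varepsilon c/2)\mathbb E\tau$. By Lemma 3(b), some gap $j\ne i$ has $|x-m_j|<2\delta_j/(\varepsilon ct)<\delta_j/2$. This puts $x$ in two different gaps, a contradiction.

*Lower bound.* Fix $c<1/3$ and let $\mathrm{tv}(\bar\delta)=3c$. The function $H(b)=\Psi(b)+cb$ is positive and strictly decreasing on $[0,\Phi^{-1}(1-c)]$. Let $n=\lfloor2\Phi^{-1}(1-c)/\bar\delta\rfloor$, which is the claimed bound. We may assume $n\ge1$. Choose $h$ with
$$H(n\bar\delta/2)<h<H((n-1)\bar\delta/2).$$

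For small $\eta>0$, define $\delta$ by $\mathrm{tv}(\delta)=3c-\eta h$, and take the three means $-\delta/2$, $\delta/2$, and $\delta/2+\eta$. We show that $t_c=n$. Constants may now depend on $c$ and $h$.

Put $v_t=e^{-t\eta(\delta+\eta)/2}$. The belief at $(t,s)$ is proportional to $(e^{-\delta s},1,v_te^{\eta s})$. For $\eta\le\delta/2$, this gives
$$g_0\le\frac{\mathrm{tv}(\delta)}{2+v_t+\delta|s|/2},\qquad g_1\le\eta,\tag{7}$$
with equality in the first bound at $s=0$.

For fixed $t$ and $|s|\le\sqrt\eta$, Lemma 2 gives $g_1=\frac\eta3\Psi(t\bar\delta/2)+o(\eta)$. Expanding (7), we obtain
$$G-c\le\frac\eta3\big[H(t\bar\delta/2)-h\big]+o(\eta),\tag{8}$$
with equality at $s=0$. So $G>c$ at $s=0$ for every $t<n$, and none of these periods is a wall.

For $t\le n+1$ and $|s|>\sqrt\eta$, (7) gives $G-c\le-a\sqrt\eta$ with $a>0$. Combined with (8), this shows that $G-c\le-a'\eta$ throughout period $n$, with $a'>0$.

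It remains to rule out longer plans. Let $U_t(s)\ge0$ be the saving of the optimal policy over stopping at once, so that $U_t=(G-c+\mathbb EU_{t+1})^+$. By (7), $G-c\le C\eta(u+1)$ in every period $u$. Then (2) gives $U_{n+1},U_{n+2}=O(\eta)$, uniformly in $s$.

It follows that $U_{n+1}(s)=0$ for $|s|>\sqrt\eta$. The next observation has a bounded density, so $\mathbb EU_{n+1}=O(\eta^{3/2})$. Hence $U_n\equiv0$ for small $\eta$, and $t_c=n$.

Finally, $\bar\delta\sim3\sqrt{2\pi}\,c$ and $\Phi^{-1}(1-c)\sim\sqrt{2L}$ as $c\to0$. So $n$ matches the sharp upper bound. $\square$

## G. Proof of Theorem 5

*Part 1.* At $t=0$ we have $G=N\,\mathrm{tv}(\delta)/(N+1)$, which has order $\delta$. For $t\ge1$, take $x=m_0$. Then $\pi_k/\pi_0=e^{-t\delta^2k(k-1)/2}$, so
$$1/\pi_0\le n_t\triangleq2+\delta^{-1}\sqrt{\pi/(2t)}.$$
Each gap $i<1/(t\delta)$ has $|s-tm_i|\le1$ and $\sqrt{\pi_i\pi_{i+1}}\ge e^{-1/2}\pi_0$. By Lemma 2, there is an absolute constant $a_1>0$ such that
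$$G\ge a_1\max\{\delta,1/t\}/n_t\ge a_1\delta^{3/2}/4.\tag{9}$$
The last inequality follows by treating $t\le1/\delta$ and $t\ge1/\delta$ separately. This proves part 1.

*Part 2: periods that are not walls.* The hypotheses imply that $t_-\to\infty$ and that $\delta t_-$, $\delta^2t_+$, and $t_-/t_+$ all tend to zero.

For $t\ge(1+\varepsilon)t_+$, the point $x=m_0$ has
$$G\ge\mathrm{tv}(\delta)/n_t\ge(1+o(1))\,c\sqrt{1+\varepsilon}>c.$$
For bounded $t$, the bounds from part 1 have order $\delta$, which exceeds $c$.

For the remaining $t\le(1-\varepsilon)t_-$, take $x=A/t$ with $A$ fixed. The weights $e^{-t(\mu_k-x)^2/2}$ sum to at most $1+(A/t+\sqrt{\pi/(2t)})/\delta$. They are at least $e^{-A^2/(2t)}$ for $\mu_k\in[0,2x]$. Since $t\delta\to0$, the gaps inside $[0,2x]$ satisfy
$$\sum_i\delta\,\Psi(|s-tm_i|)=\frac1t\Big(2\int_0^A\Psi+o(1)\Big).$$
Choose $A$ large, then a large lower limit for $t$, and then $\delta$ small. Lemma 2 gives $G\ge(1-\varepsilon/4)\delta/\sqrt{2\pi t}>c$.

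*Part 2: walls.* We first bound $G$ in a period $u\ge t_-$.

Suppose $x\in[0,N\delta]$. For each $1\le k\le N$, at least $k+1$ means lie within $k\delta$ of $x$. Hence
$$\frac1{\pi_{\max}}\ge\sum_{k=0}^Ne^{-uk^2\delta^2/2}\ge\frac1\delta\int_0^1e^{-uy^2/2}dy=\frac{1+o(1)}\delta\sqrt{\frac\pi{2u}}.$$
Lemma 2 gives $G\le\pi_{\max}\big(\frac1{2u}+\frac\delta{\sqrt{2\pi}}\big)$, and therefore
$$G\le(1+o(1))\,c\,\big(\sqrt{t_-/u}+\sqrt{u/t_+}\big).\tag{10}$$

Suppose instead that $x$ lies at distance $b/u$ from $[0,N\delta]$. Keeping the classes within $1/\sqrt u$ of the nearer endpoint gives $1/\pi_{\max}\ge\frac56e^{-b/\sqrt u}/(\delta\sqrt u)$. Lemma 2 gives
$$G\le\frac{\pi_{\max}}u\int_b^\infty\Psi\le\frac{\pi_{\max}e^{-b^2/2}}{4u}\le\frac{0.3\,e^{1/(2u)}\delta}{\sqrt u}\le\frac{\delta}{\sqrt{2\pi u}}$$
for $u\ge2$. So (10) holds for all $x$.

From any reachable belief, Lemma 3(a) and Jensen's inequality show that the optimal policy satisfies $c\,\mathbb E\tau\le\frac\delta2\sqrt{\mathbb E\tau}$. Thus (2) holds with $R=\delta^2/(4c^2)=o(t_+)$.

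Suppose waiting is optimal somewhere in a period $t\ge t_-$. Sum (10) along the optimal plan, and use (2) and the concavity of the square root. This gives
$$1<(1+o(1))\big(\sqrt{t_-/t}+\sqrt{t/t_+}+\sqrt{R/t_+}\big).$$
The bracket is convex in $\sqrt t$. At the endpoints of $[(1+\varepsilon)t_-,(1-\varepsilon)t_+]$ it tends to $(1+\varepsilon)^{-1/2}$ and $(1-\varepsilon)^{1/2}$, both less than $1$. For small $\delta$ the inequality therefore fails throughout this interval, and every period in it is a wall. $\square$
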